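\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dz}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pr}{pr}

\title{On Polytopes with Few Inequalities and Nearly Maximum Split Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytope in $[0,1]^n$ has split rank at most $n$, and rank at most $\lceil n/t\rceil$ with respect to $t$-branch split cuts or $t$-dimensional lattice cuts. Dash and Dubey showed that, for fixed $t$, a constant fraction of these bounds is attained with $O(n)$ inequalities. They asked whether polynomially many inequalities can give split rank within an additive constant of $n$. We show that they can give split rank within an additive polylogarithmic term of $n$. For every sufficiently large $n$, there is a polytope in $[0,1]^n$, defined by the variable bounds and $(\log n)^{O(1)}$ further inequalities, whose $t$-dimensional lattice rank is at least $(n-(\log n)^{O(1)})/t$ for all $t\le\log_2 n$. The construction is probabilistic, its coefficients have $O(n\log n)$ bits, and its integer hull is nonempty.
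\end{abstract}

\section{Introduction}

Let $P\subseteq\R^n$ be a polytope and let $P_I=\conv(P\cap\Z^n)$. A split cut is an inequality that holds on both $P\cap\{\pi x\le\pi_0\}$ and $P\cap\{\pi x\ge\pi_0+1\}$, where $\pi\in\Z^n$ and $\pi_0\in\Z$. Adding all split cuts at once gives the split closure, and the number of such rounds needed to reach $P_I$ is the split rank of $P$. Using $t$ vectors $\pi$ at a time leads to the $t$-branch split closure \cite{LR} and to the stronger $t$-dimensional lattice closure \cite{DGM}.

For $P\subseteq[0,1]^n$, sequential convexification \cite{Balas} bounds the split rank by $n$. Cornu\'ejols and Li \cite{CL} attained this bound with $2^n$ inequalities. Dash and Dubey \cite{DD} showed that the maximum rank for the two generalizations is $\lceil n/t\rceil$. Building on \cite{BGHMP}, they also proved that Tseitin polytopes of expanders, which have $O(n)$ facets, have rank $\Omega(n)$ for fixed $t$. Their bound on split rank is at most about $n/2$. They asked whether it can be raised to $n-k$ for a constant $k$, and pointed out that an example with polynomially many facets would need a nonempty integer hull. We know of no published improvement of their bound. It is also the bound quoted in the recent work of Bhardwaj and Narayanan \cite{BN}, which shows that the split rank of a pure integer program is polynomial in its input length.

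In this paper we raise the lower bound to $n-(\log n)^{O(1)}$, and at the same time reduce the number of inequalities, other than variable bounds, to $(\log n)^{O(1)}$. The same polytope has $t$-dimensional lattice rank at least $(n-(\log n)^{O(1)})/t$ for every $t\le\log_2n$. Thus a polylogarithmic bound on the number of constraints saves at most polylogarithmically many rounds in the worst case. We do not decide whether $n-k$ is attainable for constant $k$. The exponents in our bounds are large, and we have not optimized them.

Our polytopes have a valid inequality $z(x)\le0$ whose violation shrinks slowly from round to round. This is the behavior of the example of Cook, Kannan and Schrijver \cite{CKS} and of its pure integer version \cite{CDDFG}. Random coefficients of exponential size allow the violation to stay significant for about $n$ rounds; Rothvo\ss{} and Sanit\`a \cite{RS} used such coefficients in a similar way for the Chv\'atal rank. The difficulty is that a rank close to $n$ requires this behavior to persist on a face of the cube for \emph{every} choice of the free variables, even when only polylogarithmically many remain. Among so many choices, some impose unexpected congruences on the integer points. We show that few independent congruences can occur, and we build the constraints from a formula that withstands all of them. We then combine the many integer points of $P$ with the parity argument of \cite{CL,DD} to charge each round exactly $t$ variables.

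Section~\ref{sec:prelim} states the main result and defines the polytopes. Section~\ref{sec:faces} studies their integer points on faces of the cube, and Section~\ref{sec:proof} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
The \emph{$t$-dimensional lattice closure} of a convex set $P\subseteq\R^n$ is
\[ tLC(P)=\bigcap_{\Pi\in\Z^{t\times n}}\conv\{x\in P:\Pi x\in\Z^t\}. \]
We write $tLC^k$ for its $k$th iterate. The \emph{$t$-dimensional lattice rank} of $P$ is the least $k$ with $tLC^k(P)=P_I$.
\end{definition}

In the $t$-branch split closure, each condition $\pi x\in\Z$ is weakened to a disjunction $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. That closure contains $tLC(P)$, so lower bounds on lattice rank also hold for $t$-branch split rank.

\begin{thm}\label{thm:main}
There is a constant $C$ such that, for every sufficiently large $n$, there is a polytope $P\subseteq[0,1]^n$ with the following properties.
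\begin{enumerate}
\item $P$ is defined by $0\le x\le\ones$ and at most $(\log n)^C$ further inequalities, whose coefficients are integers with $O(n\log n)$ bits. Moreover $P_I\ne\emptyset$.
\item For every integer $1\le t\le\log_2n$, the $t$-dimensional lattice rank of $P$ is at least $(n-(\log n)^C)/t$.
\end{enumerate}
\end{thm}

\begin{cor}
For every sufficiently large $n$, some polytope in $[0,1]^n$ with at most $2n+(\log n)^C$ facets has split rank at least $n-(\log n)^C$.
\end{cor}

Throughout, $n$ is sufficiently large, $L=\lceil\log_2n\rceil$, $1\le t\le L$, and
\[ K=L^5,\qquad R=L^8,\qquad s=L^{23},\qquad M=L^{30},\qquad \eps=L^{-4}. \]
We write $\|\cdot\|$ for the Euclidean norm, $\pr_E$ for orthogonal projection onto a subspace $E$, and $\dz{a}$ for the Euclidean distance from a number or vector $a$ to the nearest integer point. Let $\e(a)=\exp(2\pi\sqrt{-1}\,a)$. For $J\subseteq[n]$, we regard $\R^J$ as a coordinate subspace of $\R^n$, and a subscript $J$ selects coordinates or columns.

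We use two results from the literature. The first is a quantitative form of Kronecker's theorem.

\begin{prop}[H\aa stad \cite{Hastad}]\label{prop:hastad}
Let $\mathcal L$ be a lattice of full rank in an $m$-dimensional Euclidean space, and let $q\notin\mathcal L$. Some nonzero vector $\lambda$ of the dual lattice satisfies $\dz{\lambda q}/\|\lambda\|\ge\dist(q,\mathcal L)/(6m^2+1)$.
\end{prop}

\begin{lemma}\label{lem:transfer}
Let $\Pi$ be a matrix with $m$ rows, let $W=-W$ be a nonempty compact convex set, and let $q$ be a point. If $\dz{\pi q}\le\max_{w\in W}\pi w$ for every integer combination $\pi$ of the rows of $\Pi$, then $\Pi(q+w)\in\Z^m$ for some $w\in7m^3W$.
\end{lemma}
\begin{proof}
Let $W_\delta$ be the sum of $\Pi W$ and a ball of radius $\delta>0$. By John's theorem, some centered ellipsoid lies between $W_\delta$ and $\sqrt m\,W_\delta$. Proposition~\ref{prop:hastad}, applied to $\Z^m$ in the norm of this ellipsoid, shows that $\Pi q+7m^3W_\delta$ meets $\Z^m$. Let $\delta\to0$.
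\end{proof}

The second result is obtained by composing a bounded-degree Tseitin formula with a gadget of constant size, and padding with unused variables.

\begin{prop}[G\"o\"os and Pitassi {\cite[Theorems 1 and 3, Section 1.7]{GP}}]\label{prop:gp}
For every sufficiently large $K$ there is an unsatisfiable CNF formula on $K$ variables, with clauses of width $O(1)$, and a partition of its variables between two players, such that every deterministic protocol that finds a clause falsified by a given assignment exchanges $\Omega(K/\log K)$ bits in the worst case.
\end{prop}

Fix this formula. Let $\Omega=[K]\times\{0,1\}\times[s]$, divided into $K$ \emph{blocks} by the first component. A \emph{selection} is a vector $y\in\{0,1\}^\Omega$ with exactly one $1$ in each block. It gives each variable of the formula a truth value and an \emph{index} in $[s]$. A set $F\subseteq\Omega$ is \emph{forbidden} if it consists of one element from the block of each variable of some clause, and the truth values of these elements falsify the clause. There are $L^{O(1)}$ forbidden sets, and the support of every selection contains one.

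Let $p$ be the largest integer with $n2^{-p}\ge M^{23}$, and put $d_\ell=n2^{\ell-p-1}$ for $\ell\in[p]$. Then $p<L$, $M^{23}\le d_1<2M^{23}$ and $d_p=n/2$. We use a matrix $A\in\Z^{\Omega\times n}$ with entries in $[0,2^{L^3})$, and vectors $c^\ell\in\Z^n$ with entries in $[0,2^{\lceil d_\ell/L\rceil})$. We also use a point $x^\circ\in\{0,1\}^n$ and a selection $y^\circ$. All of these are chosen in Section~\ref{sec:faces}. Put
\[ u(x)=y^\circ+A(x-x^\circ),\qquad z_\ell(x)=c^\ell(x-x^\circ),\qquad z(x)=\sum_{\ell=1}^p2^{-\ell n}z_\ell(x). \]
On the cube we have $|z_\ell|\le2^{n-2}$ and $|z|\le1/2$. At a 0-1 point, $z$ has the sign of the first nonzero $z_\ell$.

\begin{definition}\label{def:P}
The polytope $P$ consists of the points $x\in[0,1]^n$ that satisfy
\begin{align*}
u_i(x)&\le1 &&\text{for all } i\in\Omega,\\
\textstyle\sum_{i\in G}u_i(x)&\ge1 &&\text{for all blocks } G,\\
z(x)&\le\textstyle\sum_{i\in F}(1-u_i(x)) &&\text{for all forbidden sets } F.
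\end{align*}
\end{definition}

After multiplication by $2^{pn}$, this system has the size claimed in Theorem~\ref{thm:main}. At an integer point of $P$, every block has a coordinate with $u_i=1$, so $u$ equals $1$ on some forbidden set. Hence
\begin{equation}\label{eq:valid} z(x)\le0\quad\text{for all }x\in P_I. \end{equation}
We will bound the number of rounds needed to derive this inequality.

\section{Integer points on faces of the cube}\label{sec:faces}

We begin with two facts about selections. Call a nonempty set $Y$ of selections, with mean $\bar y$, \emph{spread} if the following hold. In each block, either all members of $Y$ agree or all coordinates of $\bar y$ are at most $L^{-22}$. Moreover, every forbidden set contains an $i$ with $\bar y_i\le L^{-22}$. The set of all selections is spread. The next proof uses the density-restoring idea from lifting theorems, see \cite{GPW}.

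\begin{lemma}\label{lem:rule}
There is a rule that starts with the set of all selections and responds to each of up to $4L^2$ successively presented vectors $\theta\in\R^\Omega$ by replacing the current set with a spread subset $Y$ such that $\dz{\theta(y-y')}\le n^{-L}$ for all $y,y'\in Y$.
\end{lemma}
\begin{proof}
For each player we maintain a nonempty set of truth assignments to that player's variables, and for each such assignment a nonempty set of index vectors. The set $Y$ consists of all combinations of the two players' choices, so its truth assignments form a rectangle. Some blocks are declared \emph{fixed}, and all members of $Y$ agree on them. The \emph{density} of a set of index vectors is its size divided by $s^f$, where $f$ is the player's number of unfixed blocks. It is initially $1$ and never exceeds $1$.

Given $\theta$, each player acts as follows on the set of index vectors belonging to their assignment. The player divides $\R/\Z$ into $2n^L$ equal arcs, restricts to the arc in which their part of $\theta y$ lies most often, and announces the arc. Then, as long as some index has relative frequency above $L^{-22}$ in an unfixed block, the player restricts to that index, fixes the block, and announces the block, its truth value and the index. Finally the player announces the end of the message.

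This is a deterministic protocol on the rectangle. We keep the inputs that produce one transcript, chosen to maximize its length plus the communication complexity of finding a falsified clause on its subrectangle. This complexity therefore drops by at most the length of the transcript.

Choosing an arc divides the density by at most $2n^L$, and fixing a block multiplies it by at least $sL^{-22}=L$. Thus $O(L^4)$ blocks are fixed in all, and the transcripts have total length $O(L^4\log L)=o(K/\log K)$. By Proposition~\ref{prop:gp}, no clause is falsified by all assignments of the rectangle. In unfixed blocks $\bar y\le L^{-22}$ by construction, and in fixed blocks $\bar y$ is a 0-1 vector. Hence $Y$ is spread.
\end{proof}

\begin{lemma}\label{lem:dilate}
Let $Y$ be spread and let $f:Y\to[-1,1]$ have mean $\bar f$. The vector $\mu\in\R^Y$ with $\mu_y=(1+R(f(y)-\bar f))/|Y|$ is a convex combination of vectors $m\in\Z^Y$ with
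\[ \textstyle\sum_ym_y=1,\qquad \|m\|_1\le8R+1,\qquad \sum_ym_y\,y\le\ones. \]
\end{lemma}
\begin{proof}
Draw $4R+1$ independent uniform members of $Y$. Condition on the event that they are pairwise different in every block on which $Y$ does not agree. Given any one draw, this event fails with probability at most $K\binom{4R+1}{2}L^{-22}\le1/4$. So the common conditional law $\nu$ of the draws satisfies $\nu_y\ge3/(4|Y|)$, and $\nu'=((4R+1)\nu-\mu)/(4R)$ is a probability distribution. Let $m$ count the conditioned draws with sign $+1$ and $4R$ further draws from $\nu'$ with sign $-1$. Then $m$ has the three properties, and $\Ex m=\mu$.
\end{proof}

We next choose $A$ and the vectors $c^\ell$. At \emph{level} $\ell$, let $B=B^\ell$ be the matrix formed by $A,c^1,\dots,c^\ell$, and let $r\le3L^{28}$ be its number of rows. Write $[0,N_i)$ for the range allowed in row $i$, and $N=\prod_iN_i$. Then $\log N=O(d_\ell/L)$. Put
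\[ \mathcal B=\{\theta\in\R^r:\dz{\theta_i}\le n^5/N_i\text{ for all }i\}. \]
A list of vectors in $\R^r$ is \emph{dissociated} if no nontrivial $\{0,\pm1\}$-combination of them lies in $\mathcal B$. A vector $\theta\in\R^r$ is \emph{$b$-thin} on $J$ if $\dz{\theta B_J}\le b$. Thin vectors are the approximate congruences satisfied by the columns in $J$. We control them by the Riesz product argument familiar from Chang's lemma \cite{Chang}.

\begin{lemma}\label{lem:generic}
One can choose $A,c^1,\dots,c^p$ so that the following holds at every level $\ell$ and for every $J$ with $|J|\ge d_\ell/2$. Every dissociated list of vectors that are $\sqrt{|J|}/10$-thin on $J$ has fewer than $4L$ members. Consequently, all such vectors are covered by $n^7$ translates of $\mathcal B$.
\end{lemma}
\begin{proof}
Choose all entries independently and uniformly from their ranges. Let $q=4L$ and $d=|J|$, and suppose that $\theta^1,\dots,\theta^q$ is a counterexample. Reduce these vectors modulo $1$ and round their $i$th coordinates to multiples of $1/(nN_i)$. Each entry of $\theta^kB$ changes by at most $r/n$ modulo $1$. Since $\operatorname{Re}\e(a)\ge1-20\dz{a}^2$, the rounded list satisfies
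\begin{equation}\label{eq:riesz} \sum_{j\in J}\sum_{k=1}^q\operatorname{Re}\e(\theta^kB_j)\ge0.75\,qd. \end{equation}
Also, every nontrivial $\{0,\pm1\}$-combination $\theta$ of the rounded list has a coordinate with $\dz{\theta_i}\ge n^5/(2N_i)$.

Fix a rounded list with the latter property. Summing a geometric series gives $|\Ex\,\e(\theta B_j)|\le n^{-5}$ for each such combination. Using $\exp(a)\le\cosh1+a\sinh1$ on $[-1,1]$ and expanding the product, we get
\[ \Ex\exp\Big(\sum_k\operatorname{Re}\e(\theta^kB_j)\Big)\le(\cosh1)^q(1+2^qn^{-5})\le2\exp(0.44q). \]
So \eqref{eq:riesz} has probability at most $(2\exp(-0.31q))^d$. There are $(n^rN)^q=\exp(o(qd))$ rounded lists and at most $n^d$ sets $J$ of size $d$. As $\exp(0.3q)\ge n^{1.7}$, a union bound over these and over $d$ and $\ell$ proves the first claim.

Modulo $\mathcal B$, every thin vector is a $\{0,\pm1\}$-combination of a maximal dissociated list of thin vectors. Since $3^{4L}\le n^7$, the second claim follows.
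\end{proof}

Fix such a choice. We now record the congruences that appear as variables are fixed. A \emph{frame} is a tuple $(\ell,J,E,\Theta,Y)$. Here $\ell$ is a level, $J\subseteq[n]$ is the set of free variables, $E\subseteq\R^J$ is a rational subspace containing the rows of $B_J$, $\Theta$ is a dissociated list of vectors that are $2M^5$-thin on $J$, and $Y$ is a spread set. Let $\Lambda=E\cap\Z^J$. Let $\tau_j$ be the $j$th diagonal entry of $\pr_E$, and $\tau_T=\sum_{j\in T}\tau_j$. Consider the following conditions.
\begin{itemize}
\item[(S$_b$)] $\|\phi\|_\infty\le bM^{-10}\|\phi\|$ for all $\phi\in E$. Equivalently, $\tau_j\le b^2M^{-20}$ for all $j\in J$.
\item[(N$_b$)] If $\phi\in E$ and $\dz{\phi}\le bM^3$, then every integer point nearest to $\phi$ lies in $E$.
\item[(D$_b$)] No vector that is $bM^5$-thin on $J$ extends $\Theta$ to a longer dissociated list.
\end{itemize}
A frame is \emph{ready} if it satisfies (S$_2$), (N$_2$), (D$_2$). It is \emph{regular} if it satisfies the weaker conditions (S$_3$), (N$_1$), (D$_1$).

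To \emph{delete} coordinates means to remove them from $J$ and from all vectors of $E$. To \emph{clean} a frame, repeat the first applicable operation below until none applies.
\begin{itemize}
\item[(i)] If (S$_3$) holds and (N$_2$) fails, \emph{adjoin} an offending integer point $\pi$, replacing $E$ by $E+\R\pi$.
\item[(ii)] If (S$_1$) fails, delete a coordinate $j$ with $\tau_j>M^{-20}$.
\item[(iii)] If (D$_2$) fails, \emph{append} an offending vector to $\Theta$, and shrink $Y$ by presenting the first $|\Omega|$ coordinates of this vector to the rule of Lemma~\ref{lem:rule}.
\end{itemize}

We arrange frames in a tree $\mathcal T$. The root is obtained by cleaning the frame with $\ell=p$, $J=[n]$, $E$ the row space of $B^p$, $\Theta$ empty, and $Y$ the set of all selections. The children of a node are determined as follows.
\begin{itemize}
\item A frame that is not ready has one child, obtained by cleaning it.
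\item A ready frame with $|J|>d_\ell$ \emph{branches}. It has one child for each $T\subseteq J$ with $|T|=t$, obtained by deleting $T$.
\item A ready frame with $|J|\le d_\ell$ and $\ell>1$ \emph{descends} to one child at level $\ell-1$ with the same $J$ and $Y$. The new subspace is obtained from the row space of $B^{\ell-1}_J$ by applying (i) as long as possible. The new list is any maximal dissociated list of $2M^5$-thin vectors.
\item A ready frame with $\ell=1$ and $|J|\le d_1$ is a leaf.
\end{itemize}
In a descent, (N$_2$) for the parent shows that all adjoined points lie in the old subspace. So the new subspace is contained in the old one, and the child is ready.

\begin{lemma}\label{lem:tree}
The tree $\mathcal T$ is well defined and finite. Each of its frames is regular and satisfies $d_\ell/2\le|J|\le2d_\ell$, $\dim E\le M$, $\log\det\Lambda=O(d_\ell/L)$, and
\begin{equation}\label{eq:cover}
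\text{every $\phi\in E$ is within distance $M^4$ of some $\theta B_J+\pi$ with $\theta\in\R^r$, $\pi\in\Lambda$.}
\end{equation}
On each level of any path there are $O(ML)$ cleanings, they delete $O(M^{21}L)$ coordinates in all, and the numbers $\tau_T$ at the branchings sum to $O(ML)$. At a branching, the lattice of each child is the restriction of $\Lambda$.
\end{lemma}
\begin{proof}
We treat the levels in decreasing order, so level $\ell$ starts with $d_\ell\le|J|\le2d_\ell$. Consider an initial segment of its operations during which $|J|\ge d_\ell/2$ and at most $M/2$ points are adjoined. We show that the segment has $O(rL)=o(M)$ adjunctions and $O(M^{21}L)=o(d_\ell)$ deletions by cleaning. Since branching requires $|J|>d_\ell$, it follows that neither restriction is ever reached.

Within the segment $\dim E\le r+M/2\le M$. The distance in \eqref{eq:cover} is initially $0$. It does not grow under deletions, and it grows by at most $M^3$ under an adjunction, because the coefficient of the adjoined point can be reduced to $[-1/2,1/2]$. This gives \eqref{eq:cover}. By Lemma~\ref{lem:generic}, fewer than $4L$ vectors are appended per level, so Lemma~\ref{lem:rule} is used at most $4L^2$ times on a path.

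\emph{Adjunctions.} The function $\nu(\theta)=\dist(\theta B_J,\Lambda)$ is subadditive and does not increase during the level. Let $\phi$ be the vector that causes the $k$th adjunction. By (S$_3$), a point of $\Lambda$ at distance less than $M^{10}/6$ from $\phi$ would be its unique nearest integer point. So $\dist(\phi,\Lambda)\ge M^{10}/6$. Let $\theta^k$ be given by \eqref{eq:cover} for $\phi$. Then $\nu(\theta^k)\ge M^9$ before this adjunction and $\nu(\theta^k)\le2M^4$ after it.

After $m$ adjunctions, all $2^m$ subset sums of $\theta^1,\dots,\theta^m$ are therefore $M^5$-thin. The difference $\theta$ of the sums of two distinct subsets had $\nu(\theta)\ge M^9-M^5>1$ just before the last adjunction that it involves. Hence $\dz{\theta_i}>1/(nN_i)$ for some $i$, since otherwise $\nu(\theta)\le r/\sqrt n$. Lemma~\ref{lem:generic} now gives $2^m\le n^7(2n^6)^r$, so $m=O(rL)$.

\emph{The determinant.} Initially $\det\Lambda\le Nn^r$, and an adjunction multiplies $\det\Lambda$ by at most $2M^3$. If deleting a set $T$ is injective on $E$, it scales volumes in $E$ by $\det(\mathrm{Id}-\Gamma)^{1/2}\le\exp(-\tau_T/2)$, where $\Gamma$ is the $T\times T$ submatrix of $\pr_E$. The determinant then shrinks by at least this factor. Every branching is injective by (S$_2$). A deletion in a cleaning is injective unless $\tau_j=1$. In that case the unit vector lies in $\Lambda$, the determinant is unchanged and the dimension drops, which happens at most $M$ times.

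For a lower bound, take the $N2^{-6Lr}$ vectors $\theta\in[0,1)^r$ whose $i$th coordinates are multiples of $2^{6L}/N_i$. Each translate of $\mathcal B$ contains at most one of them. Place an open ball of radius $1/2$ around each $\theta B_J$ in the torus $E/\Lambda$. Each ball has volume at least $M^{-M}$. If two balls meet, the difference of the two vectors is $1$-thin, so no point is covered more than $n^7$ times. Thus $\det\Lambda\ge Nn^{-O(M)}$.

The total decrease of $\ln\det\Lambda$ is therefore $O(ML)$. This bounds the sum of the $\tau_T$. It also bounds the number of deletions by cleaning by $O(M^{21}L)$.

\emph{Regularity.} Cleanings and descents produce ready frames. Deleting $t$ coordinates from a ready frame changes norms in $E$ by a factor $1-o(1)$ and changes distances to the integer lattice by at most $\sqrt t$. This gives (S$_3$) and (D$_1$). If the restriction of $\phi\in E$ is within $M^3$ of an integer point, each of its nearest integer points extends to a nearest integer point of $\phi$, which lies in $\Lambda$ by (N$_2$). This gives (N$_1$) and the last claim of the lemma.

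\emph{The number of cleanings.} Only $O(M)$ cleanings adjoin or append something. Any other cleaning, apart from the first on the level, is triggered by a failure of (S$_2$), although (S$_1$) held after the previous cleaning. The branchings in between form a contraction of $E$ that halves the norm of some vector, so they at least halve $\det\Lambda$. This happens $O(ML)$ times.
\end{proof}

The root does not depend on $t$. To complete Definition~\ref{def:P}, take $J,E,Y$ from the root, let $y^\circ\in Y$, and choose $x^\circ\in\{0,1\}^n$ with
\begin{equation}\label{eq:root} \|\pr_E(x^\circ_J-\tfrac12\ones)\|^2\le M/4. \end{equation}
Such a point exists because the left side has mean $\dim E/4$ for a uniformly random 0-1 point.

For the rest of this section, fix a frame of $\mathcal T$. Call $x$ \emph{$E$-integral} if $\pi x\in\Z$ for all $\pi\in\Lambda$. Write $x\equiv x'$ if $x-x'$ lies in $\R^J$ and is orthogonal to $E$. This implies $Bx=Bx'$. The next two lemmas show that, near the center of a face, $E$-integrality is the only obstruction to being an average of equivalent 0-1 points. The first follows the Fourier method of Kuperberg, Lovett and Peled \cite{KLP}.

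\begin{lemma}\label{lem:solution}
Let $x\in[0,1]^J$ be $E$-integral, with all but at most $M^6$ coordinates in $[0.1,0.9]$. Let $V\subseteq\R^J$ be a subspace of dimension at most $M$. Then some $\chi\in\{0,1\}^J$ agrees with $x$ on its integer coordinates and satisfies $\chi\equiv x$ and $\|\pr_V(\chi-x)\|\le M^2$.
\end{lemma}
\begin{proof}
Let $\chi$ have independent 0-1 coordinates, all but at most $M^6$ of them with mean in $[0.02,0.98]$. Since $x$ is $E$-integral, orthogonality of characters gives
\begin{equation}\label{eq:fourier}
\det\Lambda\cdot\Pr[\chi\equiv x]=\int_{E/\Lambda}\Ex\,\e(\phi(\chi-x))\,d\phi .
\end{equation}
A coordinate with mean in $[0.02,0.98]$ contributes a factor of modulus at most $\exp(-\dz{\phi_j}^2/8)$. So the integrand has modulus at most $\exp(-\dz{\phi}^2/11)$ whenever $\dz{\phi}\ge M^3$.

By \eqref{eq:cover} and Lemma~\ref{lem:generic}, the part of the torus with $\dz{\phi}\le\sqrt{|J|}/20$ is covered by $n^7$ balls of radius $n^6$. Its volume is thus at most $n^{7M}$. The rest contributes $\exp(-\Omega(|J|))$, since $\log\det\Lambda=o(|J|)$. Hence \eqref{eq:fourier} is at most $2n^{7M}$, and the region $\dz{\phi}>M^3$ contributes at most $\exp(-M^5)$ in absolute value.

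Now let $\Ex\chi=x$. By (N$_1$), the region $\dz{\phi}\le M^3$ is the image of the ball $\|\phi\|\le M^3$ in $E$. By (S$_3$), this ball embeds in the torus, and $\sum_j|\phi_j|^3\le3/M$ on it. There the $j$th factor of the integrand is $\exp(-b_j\phi_j^2+O(|\phi_j|^3))$ with $0\le b_j\le5$. So the integrand has real part at least $\frac12\exp(-5\|\phi\|^2)$, and \eqref{eq:fourier} is at least $n^{-M}$.

For a unit vector $a$, reweighting this distribution by $\exp(a(\chi-x))$ gives a product distribution to which the upper bound applies. The normalizing factor is at most $\exp(1/8)$ by Hoeffding's lemma. Therefore
\[ \Ex[\exp(a(\chi-x))\mid\chi\equiv x]\le n^{9M}. \]
Sum this over an orthonormal basis of $V$ and its negatives. Some $\chi\equiv x$ of positive probability then has $|a(\chi-x)|\le10ML$ for every basis vector $a$. Finally, $10M^{3/2}L\le M^2$.
\end{proof}

We also need to change a few coordinates without leaving an equivalence class. Let $T\subseteq J$ with $|T|\le M^6$, and let $\Gamma$ be the $T\times T$ submatrix of $\pr_E$. It is positive semidefinite with trace $\tau_T\le9M^{-14}$. For $a\in\R^T$, put $b=(\mathrm{Id}-\Gamma)^{-1}a$ and $\kappa(a)=b-\pr_Eb$. The map $\kappa$ is linear, $\kappa(a)$ agrees with a vector of $E$ outside $T$, and
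\begin{equation}\label{eq:kappa}
\kappa(a)\equiv0,\qquad\kappa(a)_T=a,\qquad\|\kappa(a)_{J\setminus T}\|^2=a^\top\Gamma(\mathrm{Id}-\Gamma)^{-1}a\le2a^\top\Gamma a.
\end{equation}

\begin{lemma}\label{lem:hull}
Every $E$-integral point $x\in[0.3,0.7]^J$ is a convex combination of 0-1 points $\chi\equiv x$.
\end{lemma}
\begin{proof}
Given $a\in\R^J$, we find a 0-1 point $\chi\equiv x$ with $a\chi\ge ax$. We may assume that $a$ has minimum $\ell_1$-norm in $a+E$. By duality, $aw=\|a\|_1$ for some $w\equiv0$ with $\|w\|_\infty\le1$. Let $T$ index the $M^6$ entries of $a$ that are largest in absolute value, so that $\|a_{J\setminus T}\|\le\|a\|_1/M^3$.

Starting from $x+w/10$, use $\kappa$ to move each coordinate $j\in T$ to $1$ if $a_j\ge0$ and to $0$ otherwise. By \eqref{eq:kappa}, the other coordinates move by $o(1)$ in Euclidean norm. Apply Lemma~\ref{lem:solution} to the resulting point, with $V$ spanned by $a_{J\setminus T}$. We obtain $\chi\equiv x$ with
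\[ a(\chi-x)\ge\|a\|_1/10-(M^2+1)\|a_{J\setminus T}\|\ge0. \qedhere \]
\end{proof}

Finally, we show that $u$ and $z_\ell$ can be changed by very short $E$-integral vectors. Put $H=2^{\lceil d_\ell/L^3\rceil}$, and let $g$ be the least positive integer with $\dz{g\theta_r}\le H^{-2}$ for all $\theta\in\Theta$. By Dirichlet's theorem, $g\le H^{8L}$.

\begin{lemma}\label{lem:short}
\begin{itemize}
\item[(a)] For all $y,y'\in Y$, some $E$-integral $v\in\R^J$ has $Bv=(y-y',0)$ and $\|v\|\le1/n$.
\item[(b)] Some $E$-integral $v\in\R^J$ has $Bv=(0,\dots,0,g)$ and $\|v\|\le1/(nH)$.
\item[(c)] If $v\in\R^J$ is $E$-integral, $Bv=0$ and $\|v\|\le M^{-5}$, then $v\equiv0$.
\end{itemize}
\end{lemma}
\begin{proof}
For (c), \eqref{eq:cover} gives $\dz{\phi v}\le1/M$ for all $\phi\in E$. As $E$ is a subspace, this forces $\phi v=0$.

For (a) and (b), let $w$ be the required value of $Bv$ and $\eta$ the required bound on $\|v\|$. We first show that
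\begin{equation}\label{eq:bohr} \dz{\theta w}\le\eta\quad\text{whenever $\theta$ is $M^5$-thin on $J$.} \end{equation}
A vector that cannot be appended to $\Theta$ is a $\{0,\pm1\}$-combination of $\Theta$ plus an element of $\mathcal B$. By (D$_1$), this applies to every $M^5$-thin vector. In case (b) we get $\dz{\theta w}\le4LH^{-2}+gn^5/N_r\le\eta$.

In case (a), we claim that $\dz{\theta w}\le n^{-\ell-1}$ for $\theta\in\Theta$. Every vector that cannot be appended then satisfies
\[ \dz{\theta w}\le4Ln^{-\ell-1}+2Kn^52^{-L^3}\le n^{-\ell}. \]
The claim holds for appended vectors by Lemma~\ref{lem:rule}. A vector placed in $\Theta$ at a descent, padded with a zero, could not be appended to the parent's list, by (D$_2$). So the claim for it follows inductively from the last display at level $\ell+1$. This proves \eqref{eq:bohr}.

Let $\nu(\theta)=\dist(\theta B_J,\Lambda)$ and $\eta'=3\eta/M^5$. We next show that
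\begin{equation}\label{eq:lip} \dz{\theta w}\le\eta'\nu(\theta)\quad\text{for all }\theta\in\R^r. \end{equation}
If $\nu(\theta)\le M^5$, then \eqref{eq:bohr} applies to $k\theta$ for all positive integers $k\le M^5/\nu(\theta)$. Since $\eta<1/4$, induction on $k$ gives $k\dz{\theta w}\le\eta$ for all these $k$, and \eqref{eq:lip} follows. Otherwise, choose $\pi\in\Lambda$ with $\|\theta B_J+\pi\|=\nu(\theta)$. Cut the segment from $0$ to $\theta B_J+\pi$ into $k=\lceil2\nu(\theta)/M^5\rceil$ equal pieces, and approximate the interior division points by \eqref{eq:cover}. This writes $\theta$ as a sum of $k$ vectors that are $M^5$-thin, so $\dz{\theta w}\le k\eta\le\eta'\nu(\theta)$.

Applying \eqref{eq:lip} to small multiples of $\theta$ gives $|\theta w|\le\eta'\|\theta B_J\|$. Hence some $v_0$ in the row space of $B_J$ has $Bv_0=w$ and $\|v_0\|\le\eta'$. If $\pi\in\Lambda$ has projection $\theta B_J$ onto this row space, then $\dz{\pi v_0}=\dz{\theta w}\le\eta'\|\pi-\theta B_J\|$. Apply Lemma~\ref{lem:transfer} to a basis of $\Lambda$, the point $v_0$, and the ball of radius $\eta'$ in $\ker B_J$. It gives an $E$-integral $v$ with $Bv=w$ and $\|v\|\le(7M^3+1)\eta'\le\eta$.
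\end{proof}

\section{Nearly maximum lower bound on rank}\label{sec:proof}

The tree $\mathcal T$ takes the place of the certificate tree of \cite{DD}. Each branching will account for one round of cuts, while cleanings and descents will only use convexity. We first attach points to the frames.

\begin{definition}
A \emph{state} is a frame of $\mathcal T$ together with an $E$-integral point $x^*$ that is 0-1 outside $J$, such that $y^*=u(x^*)$ lies in $Y$, $z_1(x^*)=\dots=z_\ell(x^*)=0$, and $\xi=x^*_J-\frac12\ones$ satisfies $\xi\in E$ and $\|\xi\|\le2M^4$.
\end{definition}

By (S$_3$), $\|\xi\|_\infty\le6M^{-6}$. For each $y\in Y$, fix a vector $v_y$ as in Lemma~\ref{lem:short}(a) with $Bv_y=(y-y^*,0)$. Fix $v$ as in Lemma~\ref{lem:short}(b). With averages taken over $y\in Y$, define
\begin{gather*}
x^y=x^*+v_y,\qquad\bar x=\avg x^y,\qquad o=\bar x-v,\\
\D=\{w: w\equiv0,\ \|w\|_\infty\le1/10\}+\{R\avg f(y)(x^y-\bar x): f:Y\to[-1,1]\}.
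\end{gather*}
The set $\D\subseteq\R^J$ is compact, convex and symmetric. The next lemma places a copy of it in the integer hull, just below $z_\ell=0$.

\begin{lemma}\label{lem:base}
We have $o+\D\subseteq P_I$. More generally, $o+\D+\lambda\tilde v\subseteq P_I$ whenever $0\le\lambda\le H$ and $\tilde v\in\R^J$ is $E$-integral with $\|\tilde v\|\le2/(nH)$ and $B\tilde v=(0,\dots,0,\tilde g)$ for some $\tilde g\le0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dilate}, each point of this set is a convex combination of points
\[ \textstyle\sum_ym_yx^y-v+w+\lambda'\tilde v, \]
where $m$ is as in that lemma, $w\equiv0$, $\|w\|_\infty\le1/10$ and $\lambda'\in\{0,H\}$. Such a point is $E$-integral, is 0-1 outside $J$, and has its coordinates in $J$ between $0.3$ and $0.7$. It satisfies $u\le\ones$, its block sums of $u$ equal $1$, and $z_1=\dots=z_{\ell-1}=0>z_\ell$. By Lemma~\ref{lem:hull}, it is an average of 0-1 points with the same values of $u,z_1,\dots,z_\ell$. These points have $z<0$, so they lie in $P$.
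\end{proof}

We will show that the closures of $P$ extend some distance from $o$ in the direction $v$. Put $\beta=(2s)^{-K}/20$, and assign numbers $\rho,\gamma$ to the frames as follows. At the root, $\rho=M$ and $\gamma=n$. The values $\rho',\gamma'$ at a child are given by
\[
\begin{array}{lll}
\text{branching on }T:&\rho'^2=\rho^2+\tau_T/2+1/n,\quad&\gamma'=\gamma/(1-3\eps),\\[2pt]
\text{cleaning:}&\rho'=\rho+2M^2,&\gamma'=\gamma M^8/\beta,\\[2pt]
\text{descent:}&\rho'=\rho+2M^2,&\gamma'=n.
\end{array}
\]
By Lemma~\ref{lem:tree}, $\rho=O(M^3L^2)\le M^4$, and $\log\gamma=O(\eps d_\ell+M^2)=o(d_\ell/L^3)$. Hence the \emph{height}
\[ h=\gamma\max\{0,\rho^2-\|\xi\|^2\} \]
of a state satisfies $h\le\gamma M^8\le H$.

\begin{lemma}\label{lem:main}
Consider a state, and let $k$ be the minimum number of branchings on a path from its frame to a leaf of $\mathcal T$. Then $o+hv\in tLC^k(P)$.
\end{lemma}
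\begin{proof}
We use induction from the leaves. All closures are convex and contain $P_I$, so by Lemma~\ref{lem:base} we may assume $\|\xi\|<\rho$. For the same reason, it suffices to prove the claim with any larger number in place of $h$. Primes refer to a child.

\emph{Leaf.} The point $o+hv$ lies in the cube, so $z\le1/2$ there, and its value of $u$ is the mean of $Y$. Since $Y$ is spread, the point lies in $P$.

\emph{Descent.} Here $J'=J$, $Y'=Y$ and $E'\subseteq E$. Replacing $\xi$ by $\pr_{E'}\xi$ gives a state of the child with $h'\ge n\ge2$. By induction, $tLC^k(P)$ contains $o'+2v'=\bar x'+v'$. It also contains $\bar x'-v'+\D'$, and therefore $\bar x'+\frac12\D'$. Now
\[ o+hv-\bar x'=(\xi-\xi')+\avg(v_y-v'_y)+(h-1)v. \]
The first term is orthogonal to $E'$ by construction, and so are the others by Lemma~\ref{lem:short}(c) for the child. The sum has $\ell_\infty$-norm $o(1)$, so it lies in $\frac12\D'$.

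In the two remaining cases, $J'\subseteq J$ and the vectors of $E$ restrict to vectors of $E'$. So an $E'$-integral vector that is integral outside $J'$ is $E$-integral, and equivalence in the child implies equivalence in the parent. The symbol $\equiv$ refers to the parent.

\emph{Cleaning.} Pick $y_0\in Y'$. Apply Lemma~\ref{lem:solution} to $x^{y_0}_J$ with $V=E'$, and extend the resulting $\chi$ by the coordinates of $x^*$ outside $J$. Let $x^{*\prime}$ equal $\chi$ outside $J'$ and $\frac12\ones+\pr_{E'}(\chi_{J'}-\frac12\ones)$ on $J'$. This point is $E'$-integral, $x^{*\prime}\equiv x^{y_0}$, and
\[ \|\xi'\|\le\|\xi\|+1/n+M^2\le\rho'-1. \]
So it defines a state of the child, with $h'\ge\gamma'\ge\max\{1,h/\beta\}$.

By Lemma~\ref{lem:short}(c), $v'_y\equiv v_y-v_{y_0}$, and hence $x^{y\prime}\equiv x^y$ for all $y\in Y'$. Thus $\bar x-\bar x'$ is the sum of $\bar x-\avg_{y\in Y'}x^y$ and a vector equivalent to $0$ of $\ell_\infty$-norm at most $1$. Since $|Y|\le(2s)^K$, we obtain $\frac\beta{1-\beta}(\bar x-\bar x')\in\D$. Also $g\le g'$, because $\Theta'$ extends $\Theta$. Lemma~\ref{lem:base} with $\tilde v=v-v'$ therefore gives
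\[ q:=o+\tfrac\beta{1-\beta}\big(\bar x-\bar x'+(h'-1)(v-v')\big)\in P_I. \]
By induction, $tLC^k(P)$ contains $\beta(o'+h'v')+(1-\beta)q=o+\beta h'v$, and $\beta h'\ge h$.

\emph{Branching.} Let $Q=tLC^{k-1}(P)$, fix $\Pi\in\Z^{t\times n}$, and put $Q_\Pi=\conv\{x\in Q:\Pi x\in\Z^t\}$. Note that $P_I\subseteq Q_\Pi$. We must show that $o+hv\in Q_\Pi$.

We first choose the coordinates to be rounded, by the parity argument of \cite{DD}. Let $\Sigma$ be the set of vectors with at most $3R$ nonzero entries in the group generated by $\Lambda$ and the rows of $\Pi_J$. Any $t+1$ members of $\Sigma$ have a nontrivial real combination in $E$. This combination has at most $3R(t+1)$ nonzero entries, so it vanishes by (S$_2$). Hence the matrix with rows $\Sigma$ has rank at most $t$, over the reals and so also modulo $2$, and it has at most $3Rt$ nonzero columns. Modulo $2$, the sum of all its columns is a sum of at most $t$ distinct columns. Padding with zero columns, we obtain $T\subseteq J$ with $|T|=t$ such that, for $J'=J\setminus T$,
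\begin{equation}\label{eq:parity} \textstyle\sum_{j\in J'}\sigma_j\text{ is even for every }\sigma\in\Sigma. \end{equation}

Consider the child obtained by deleting $T$. For each $\alpha\in\{0,1\}^T$, the point $x^*+\kappa(\alpha-x^*_T)$ defines a state of this child, by \eqref{eq:kappa} and the last claim of Lemma~\ref{lem:tree}. Let $\alpha$ have independent coordinates with mean $x^*_T$. Then these points average to $x^*$, and \eqref{eq:kappa} gives $\Ex\|\xi'\|^2\le\|\xi\|^2+\tau_T/2$. Since $\gamma\ge n$, it follows that
\begin{equation}\label{eq:mean} (1-3\eps)\,\Ex h'\ge h+1. \end{equation}

Fix $\alpha$ for the moment. Put $h_0=\lfloor(1-\eps)h'\rfloor$ and $q=o'+h_0v'$. By induction $o'+h'v'\in Q$, and by Lemma~\ref{lem:base} $o'+\D'\subseteq Q$. Thus $q+\eps\D'\subseteq Q$. We claim that $\Pi$ is integral at some point of this set.

The points $q^y=x^{y\prime}+(h_0-1)v'$ average to $q$. They are $E$-integral, they are 0-1 outside $J'$, and their coordinates in $J'$ are within $1/(2R)$ of $1/2$. Let $\pi$ be an integer combination of the rows of $\Pi$, and let $\phi\in E$ minimize $\delta=\|(\pi-\phi)_{J'}\|_1$. We show that
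\begin{equation}\label{eq:near} \dz{\pi q^y}\le\delta/R\quad\text{for all }y\in Y. \end{equation}
This is trivial if $\delta\ge R$. Otherwise $\dz{\phi}\le R+t$, so an integer point $\hat\pi$ nearest to $\phi$ lies in $\Lambda$ by (N$_2$). The vector $\sigma=\pi_J-\hat\pi$ has $\|\sigma_{J'}\|_1\le2\delta$, and so belongs to $\Sigma$. By \eqref{eq:parity}, $\pi q^y$ is congruent modulo $1$ to $\sigma_{J'}(q^y_{J'}-\frac12\ones)$, which proves \eqref{eq:near}.

By \eqref{eq:near} and the duality between the $\ell_1$- and $\ell_\infty$-norms,
\[ \dz{\pi q}\le\frac\delta R+\avg|\pi(x^{y\prime}-\bar x')|\le\frac{10}R\Big(\frac\delta{10}+R\avg|\pi(x^{y\prime}-\bar x')|\Big)=\frac{10}R\max_{w\in\D'}\pi w. \]
As $70t^3/R\le\eps$, Lemma~\ref{lem:transfer} gives $w\in\eps\D'$ with $\Pi(q+w)\in\Z^t$, as claimed. So $Q_\Pi$ contains both $q+w$ and the point $o'-w/\eps$ of $P_I$. Combining them with weights in the ratio $1:\eps$ gives
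\[ o'+\frac{h_0}{1+\eps}\,v'\in Q_\Pi. \]

Now average over $\alpha$. By Lemma~\ref{lem:short}(c), $v'\equiv v$ and $v'_y\equiv v_y$ for every $\alpha$. Hence $Q_\Pi$ contains a point $o+\frac{\Ex h_0}{1+\eps}v+\Delta$ with $\Delta\equiv0$ and $\|\Delta\|\le4/n$. Combine it in the same ratio with $o-\Delta/\eps\in o+\D$. This shows that $o+\frac{\Ex h_0}{(1+\eps)^2}v\in Q_\Pi$. Finally, \eqref{eq:mean} gives
\[ \frac{\Ex h_0}{(1+\eps)^2}\ge(1-3\eps)\,\Ex h'-1\ge h. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the root, let $x^*$ equal $x^\circ$ outside $J$ and $\frac12\ones+\pr_E(x^\circ_J-\frac12\ones)$ on $J$. Then $x^*\equiv x^\circ$, so by \eqref{eq:root} this is a state with $h\ge n$. Lemma~\ref{lem:base} shows that $P_I\ne\emptyset$. The point $o+hv$ has $z_1=\dots=z_{p-1}=0$ and $z_p=(h-1)g>0$, so it lies outside $P_I$ by \eqref{eq:valid}.

Every leaf has $|J|\le d_1<2M^{23}$. By Lemma~\ref{lem:tree}, the cleanings on the way to a leaf, including the one that produces the root, delete $O(M^{21}L^2)$ coordinates. All other coordinates are deleted by branchings, $t$ at a time. So every path from the root to a leaf has at least $(n-3M^{23})/t$ branchings. By Lemma~\ref{lem:main}, the $t$-dimensional lattice rank of $P$ exceeds $(n-3L^{690})/t$.
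\end{proof}

\end{document}
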